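# Counting and Localizing Random Targets at the Information Limit in Polynomial Time, under Path Loss and Known Fading at High SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive sensing (CS) methods for target counting and localization budget about $k\log(N/k)$ sensors for $k$ occupied positions on a grid of $N$ cells. We determine the asymptotically exact number of sensors needed and attain it in polynomial time. The targets are placed at random, with $k\le N/2$. They belong to a fixed number of categories with their own powers and path-loss exponents $1<\alpha_1\le\dots\le\alpha_t$. The Rayleigh fading is independent and known. Let $H_c$ be the entropy of category $c$, and let $\rho_c$ be its signal-to-noise ratio (SNR) at the typical target spacing. If all $\rho_c$ lie between $\exp((\log\log N)^3)$ and $k^{\alpha_1-1}$, the threshold for exact recovery is $M^*=\max_c\,(H_c+\dots+H_t)/\log\rho_c$. With $(1-\varepsilon)M^*$ sensors, every nonadaptive placement and every decoder fail. With $(1+\varepsilon)M^*$ sensors scattered uniformly over the field and a surrounding rim of vanishing relative area, a greedy algorithm succeeds in polynomial time without knowing $k$. At polynomially large SNR, $M^*$ is $O(k)$ and can be smaller than $k$. Without the rim, $O(k\log N/\log\log k)$ sensors suffice for one category.**

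Keywords: sensor networks, target counting, target localization, compressive sensing, spatial coupling

## I. Introduction

The main cost of counting and locating targets is the number of sensors. Zhang et al. [1] cast the task as recovering a sparse integer vector from readings subject to power-law decay and Rayleigh fading. They proposed a greedy matching pursuit (GMP) that fixes the count of one cell at a time, and they introduced the problem with several target categories. Their analysis goes through the restricted isometry property (RIP) and aims at $O(k\log(N/k))$ sensors.

This number is far from what information theory allows. A reading at signal-to-noise ratio $\rho$ can carry about $\log\rho$ nats, whereas the CS budget extracts only a constant from it. For matrices with independent, identically distributed (i.i.d.) Gaussian entries, recovering the missing factor is believed to be computationally hard.

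We show that path loss removes this obstacle. Suppose that all targets to the left of a line have been identified and subtracted. A sensor far behind the line hears the next target faintly, but it also hears little interference. The two effects balance, so every doubling of distance supplies the same amount of information. Summed over all distances, this is the full capacity of the sensors.

Our contributions hold for random targets, known fading, and the parameter range (4) below.

- We prove that $(1-\varepsilon)M^*$ sensors are insufficient for every nonadaptive placement and every decoder (Theorem 4.1).
- We give a polynomial-time algorithm that recovers every count, position and category from $(1+\varepsilon)M^*$ random sensors, provided that they also cover a thin rim around the field (Theorem 5.2). In this setting there is no gap between what is possible and what is efficiently computable. This is the main result.
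- For one category and no rim, we show that a reordered and reweighted GMP needs only $O(k\log N/\log\log k)$ sensors (Theorem 6.1).

Section II reviews earlier work and Section III collects tools. Section IV states the model and proves the lower bound. Section V develops and analyzes the algorithm. Section VI gives an example and treats deployments without a rim, and Section VII concludes.

## II. Related Work

**Target counting based on compressive sensing.** CS was applied to event detection in [2] and to localization in [3]. Integer counts and categories come from [1]. Later work adds multiple snapshots [4] and off-grid refinement [5]. The best sensor count that we know to have been stated for the model of [1] is its own $O(k\log(N/k))$. We use neither that statement nor RIP.

**Limits of sparse recovery.** For real i.i.d. Gaussian matrices and binary signals with $k\le N^{1/2-\Omega(1)}$, Reeves, Xu and Zadik [6] located the threshold for approximate recovery at high SNR at $2k\log(N/k)/\log(1+\mathrm{SNR})$. Their decoder is exhaustive search. Known efficient methods need order $k\log(N/k)$ measurements, and there is evidence that this is unavoidable [7], [8]. Lattice reduction does better, but needs exponentially small noise [9]. Our result leaves the i.i.d. problem open.

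**Spatial coupling.** A decoding wave that starts from a seed is the central idea of spatial coupling. In CS it is due to Krzakala et al. [10] and was made rigorous by Donoho, Javanmard and Montanari [11], who obtain $o(N)$ measurements for a fixed discrete prior. Power allocation [12] and coupling [13] make sparse superposition codes achieve capacity. Related constructions exist for multiple access [14] and group testing [15]. These are the closest antecedents of our algorithm, and all of them engineer the matrix or the powers. Here both are dictated by propagation, recovery is exact, and categories with different exponents share the sensors. El Alaoui and Montanari [16] showed in another setting that Euclidean-like geometry can remove computational gaps.

We also borrow the relation between information and estimation error [17], Gaussian conditioning as used for message passing [18], and the change-of-measure converse [19].

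## III. Fundamentals

Logarithms are natural, $N$ is large, and $\Lambda=\log N$. An event is *negligible* if its probability is $N^{-\omega(1)}$. Constants $C$, and those in $O(\cdot)$, depend only on $\varepsilon$ and the fixed parameters of Section IV. Real arithmetic, elementary functions and sampling from standard distributions have unit cost.

**Scalar estimation.** Let $\Xi$ take finitely many values in $[0,\bar x]$. Let $U=\tau\Xi+\sqrt\tau Z$, with $Z$ an independent standard normal. The posterior mean of $\Xi$ given $U=u$ is
$$\eta_\tau(u)=\frac{\mathbb E[\Xi e^{u\Xi-\tau\Xi^2/2}]}{\mathbb E[e^{u\Xi-\tau\Xi^2/2}]}.$$
Its derivative is a posterior variance, so it is $\bar x^2$-Lipschitz. The error $\mathrm{mmse}(\tau)=\mathbb E(\Xi-\eta_\tau(U))^2$ is nonincreasing. By [17], with $H(\Xi)$ the Shannon entropy,
$$\int_0^\infty \mathrm{mmse}(\tau)\,d\tau=2H(\Xi).\tag{1}$$

**Types** [20, Ch. 11]. Suppose that a vector of length $N$ over $m+1$ symbols has $e^H$ rearrangements, and let $\Xi$ have its empirical law. Then $NH(\Xi)\le H+(m+1)\log(N+1)$. A vector of $N$ independent copies of $\Xi$ is one of these rearrangements with probability at least $(N+1)^{-m-1}$, and is then uniform among them.

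**Concentration.** Chernoff's bound states that a sum of independent variables in $[0,C]$ with mean at most $\mu$ exceeds $(1+\delta)\mu$ with probability at most $e^{-\delta^2\mu/(3C)}$, for $0<\delta\le1$. We also need a standard Poisson variant.

*Lemma 3.1:* Let $\{X_j\}$ be a Poisson process of intensity $\lambda$ on a bounded region, with conditionally independent real marks $\zeta_j$ whose laws depend only on $X_j$. Suppose that $\mathbb E[e^{|\zeta_j|/w}\mid X_j]\le2$. Let $0\le\psi\le\kappa\le\Lambda^{-2}$ and $\lambda\int\psi\le2$. Then $\Sigma=\sum_j\psi(X_j)\zeta_j$ satisfies
$$\Pr\{|\Sigma-\mathbb E\Sigma|>6w\Lambda\sqrt\kappa\}\le2e^{-\Lambda^2}.\tag{2}$$

*Proof:* We have $\mathbb E[|\zeta_j|^l\mid X_j]\le2\,l!\,w^l$. For $|\theta|w\kappa\le1/2$, Campbell's formula gives
$$\log\mathbb Ee^{\theta(\Sigma-\mathbb E\Sigma)}=\lambda\int\mathbb E[e^{\theta\psi\zeta}-1-\theta\psi\zeta]\le8\theta^2w^2\kappa.$$
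Apply Markov's inequality with $\theta=\pm\Lambda/(2w\sqrt\kappa)$. ■

## IV. Problem Formulation

### A. The Multi-Category Counting and Positioning Problem

Fix positive integers $t$ and $m$, intensities $P_1,\dots,P_t>0$, and exponents $1<\alpha_1\le\dots\le\alpha_t$. The field $F$ is a square divided into $N$ unit cells. A *site* $i$ consists of a cell, with center $\ell_i$, and a category $c(i)$. It holds $s_i\in\{0,\dots,m\}$ targets. Let $k_c$ be the number of occupied sites of category $c$, and let $k=\sum_ck_c$.

The *histogram* records how many sites of each category hold each count. It is arbitrary. Given the histogram, each category is arranged uniformly at random, independently of the others. Let $e^{H_c}$ be the number of arrangements of category $c$.

Following [1], sensor $j$ reads
$$y_j=\sum_i\frac{P_{c(i)}G_{ji}}{d_{ji}^{\alpha_{c(i)}}}\,s_i+\mathcal N_j.\tag{3}$$
Here $d_{ji}$ is its distance to $\ell_i$, replaced by $1$ if smaller. The coefficients $G_{ji}\sim\mathcal{CN}(0,1)$ and noises $\mathcal N_j\sim\mathcal{CN}(0,\sigma^2)$ are all independent, including across categories. The decoder knows $G$, $\sigma$, the fixed parameters and the sensor positions. The positions are *nonadaptive*, meaning independent of the targets, fading and noise.

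Put $p=k/N$. Up to the constant $P_c^2$, the SNR of category $c$ at the typical spacing $p^{-1/2}$ is $\rho_c=p^{\alpha_c}/\sigma^2$. We assume throughout that
$$k\le N/2,\qquad e^{(\log\Lambda)^3}\le\rho_t\le\dots\le\rho_1\le k^{\alpha_1-1},\tag{4}$$
and define
$$M^*=\max_{1\le c\le t}\frac{H_c+\dots+H_t}{\log\rho_c}.\tag{5}$$
By (4), $k$ and every $\rho_c$ exceed any fixed power of $\Lambda$. Since $k\log2\le\sum_cH_c\le k\log(mN)$, we also have $k/(C\Lambda)\le M^*\le k\Lambda$.

**Normalization.** From now on, lengths are measured in units of $p^{-1/2}$ and readings in units of $\sigma$. A cell then has area $p$, and $F$ has side $\sqrt k$. Put $x_i=P_{c(i)}s_i$ and $\bar x=m\max_cP_c$. For sensors at points $X_j$, the model becomes $y=Ax+z$, where $z_j\sim\mathcal{CN}(0,1)$ and
$$A_{ji}\sim\mathcal{CN}(0,g_i(X_j)),\qquad g_i(X)=\rho_{c(i)}\max(\sqrt p,|X-\ell_i|)^{-2\alpha_{c(i)}}.$$

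### B. How Many Sensors Are Necessary?

*Theorem 4.1:* Assume (4) and fix $\varepsilon\in(0,1)$. For any nonadaptive placement of $M\le(1-\varepsilon)M^*$ sensors in the plane, every decoder recovers $s$ with probability $o(1)$.

*Proof:* Let $c$ attain the maximum in (5), and write $H=H_c+\dots+H_t$ and $\rho=\rho_c$. Reveal categories $1,\dots,c-1$ to the decoder and subtract them from $y$. There remain $e^H$ equally likely arrangements.

Put $\Theta=2\sum_j\log(1+|y_j|^2/\rho)$. Each site is occupied with probability at most $p$. Jensen's inequality over the fading and noise, followed by subadditivity of $\log(1+\cdot)$, gives
$$\mathbb E\log\Big(1+\frac{|y_j|^2}{\rho}\Big)\le\log2+p\sum_{i:\,c(i)\ge c}\log\Big(1+\frac{\bar x^2g_i(X_j)}{\rho}\Big).$$
Every point $Y$ in the cell of $i$ satisfies $|Y-X_j|\le2\max(\sqrt p,|X_j-\ell_i|)$. The last term is therefore at most
$$\sum_{c'\ge c}\int_{\mathbb R^2}\log\big(1+\bar x^2|Y/2|^{-2\alpha_{c'}}\big)\,dY,$$
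which is finite because $\alpha_{c'}>1$. Hence $\mathbb E\Theta\le CM$, and $\Pr\{\Theta>\varepsilon H/2\}=O(1/\log\rho)$.

The function $\varphi(y)=\prod_j(\pi\rho)^{-1}(1+|y_j|^2/\rho)^{-2}$ is a probability density on $\mathbb C^M$. Given $A$ and $s$, the density of $y$ is at most $\pi^{-M}=\rho^Me^{\Theta}\varphi(y)$. Fix $A$ and the decoder's randomness. The decision regions are disjoint, so
$$\Pr\{\hat s=s,\ \Theta\le\varepsilon H/2\}\le e^{-H}\rho^Me^{\varepsilon H/2}\le e^{-\varepsilon H/2}.$$
This tends to zero because $H=M^*\log\rho\to\infty$. ■

## V. Greedy Sweeping for Target Counting and Positioning

Let $F^+$ be the square obtained by extending $F$ on every side by a $1/\Lambda$ fraction of its side length. The rim $F^+\setminus F$ contains no targets and has vanishing relative area. In this section the sensors are independent and uniform on $F^+$.

### A. SWEEP: A Greedy Algorithm with Moving Fronts

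Categories with the same exponent form a *group*. Group $q$ has exponent $\alpha_q$, SNR $\rho_q$ and entropy $H(q)=\sum_{c\in q}H_c$. Put $\nu_q=2\alpha_q-2$. We drop the index $q$ when it is clear.

Each group has a *front*, a vertical grid line at abscissa $u_q$. The group's sites to the left of the front have been decided and subtracted from $y$. One *round* decides the next column of one group. As in GMP, a decision is never revised.

Consider a sensor at *depth* $h$, that is, at distance $h$ to the left of the front. Unit targets of unit density beyond the front cause interference
$$I(h)=\int_h^\infty\!\!\int_{\mathbb R}\rho\,(u^2+u'^2)^{-\alpha}\,du'\,du=C_\alpha\,\rho\,h^{-\nu}.$$
The gain of a site on the front, integrated over the line of depth $h$, is
$$\int_{\mathbb R}\rho\,(h^2+u'^2)^{-\alpha}\,du'=-I'(h)=\nu I(h)/h.\tag{6}$$
Thus gain divided by interference integrates to the decrease in $\log I$, which is about $\log\rho$ in total. The algorithm collects this amount in stages, from distant sensors to near ones, and refines its estimates after each stage.

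**Parameters.** Fix $\varepsilon\in(0,1)$ and put
$$\delta=\varepsilon/10,\qquad\lambda=(1+\varepsilon/2)M^*/k,\qquad K=\Lambda^{10+5/(2\alpha_1-2)}.$$
Then $1/(C\Lambda)\le\lambda\le2\Lambda$, and $K^{-\nu}\le\Lambda^{-5}$ for every group. Let
$$\Delta_b=\Lambda^{-2}(1+\delta)^{b-1},\qquad\tau_b=\Delta_1+\dots+\Delta_b,\qquad\tau_0=0.$$
Let $B$ be the first index with $\tau_B\ge\Lambda^2$. Then $B=O(\log\Lambda)$ and $\tau_B\le3\Lambda^2$.

Let $\Xi_c$ have the empirical law of the $x_i$ in category $c$, with posterior mean $\eta_{c,\tau}$ and error $\mathrm{mmse}_c$. For group $q$ define
$$f(\tau)=\Lambda^{-4}+\frac1p\sum_{c\in q}\mathrm{mmse}_c(\tau),\qquad f_b=f(\tau_b),\qquad S_b=\tfrac12(1+\delta)^2f_{b-1}\Delta_b.$$
Since $\mathrm{mmse}_c\le\bar x^2p$, we have $\Lambda^{-4}\le f\le C$. Also $S_b\ge\Lambda^{-6}/2$. The *demand* of the group is
$$R_q=\lambda^{-1}\sum_{b=1}^BS_b+2\nu_qB\log K.$$

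**Bands and windows.** Write $\mu(D)=\int_Ddh/h$. Section V-B defines a bounded set $D_q\subset[K^3,\infty)$ of usable depths. Suppose that $\nu_q\mu(D_q)\ge R_q$. Going down from the largest depths, cut from $D_q$ consecutive *bands* $D^1,\dots,D^B$ with $\mu(D^b)=S_b/(\lambda\nu)$, skipping measure $2\log K$ between bands. If $a_b=\inf D^b$, then $\sup D^{b+1}\le a_b/K^2$. Let $\Omega_b$ be the set of points of $F^+$ with depth in $D^b$.

Tile the half-plane to the right of the front by square *blocks* made of whole cells, with a common side in $[K,K+1]$. Let $W_0$ be the set of all undecided sites of the group. For $b\ge1$, the *window* $W_b$ consists of those in blocks lying entirely within distance $a_b/K$ of the front. The windows are nested, and each contains the next column.

**Algorithm 1: SWEEP**

*Input:* $A$, $y$, the sensor positions and the histogram. *Output:* $\hat s$.

1. Keep the first $J$ sensors, where $J$ is Poisson with mean $\lambda|F^+|$. Stop if there are too few. Put all fronts at the left edge of $F$.
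2. Choose an unfinished group $q$ with $\nu_q\mu(D_q)\ge R_q$, and form its bands and windows. For $i\in W_0$, set $U_i=0$ and $\hat x_i=\mathbb E\,\Xi_{c(i)}$.
3. For $b=1,\dots,B$:
   - For each sensor $j$ in $\Omega_b$, at depth $h_j$, compute
$$r_j=y_j-\sum_{i\in W_{b-1}}A_{ji}\hat x_i,\qquad\chi_j=\mathbf 1\{|r_j|^2\le\Lambda I(h_j)\}.$$
   - For each $i\in W_b$, summing over these sensors, compute
$$T_i=\hat x_i+\frac1{S_b}\sum_j\frac{\chi_j\operatorname{Re}(\overline{A_{ji}}\,r_j)}{I(h_j)},\qquad V_i=\frac1{2S_b^2}\sum_j\frac{\chi_j\,g_i(X_j)|r_j|^2}{I(h_j)^2}.$$
   - Add to each $T_i$ an independent centered normal of variance $\max(0,\Delta_b^{-1}-V_i)$. Set $U_i\leftarrow U_i+\Delta_bT_i$ and $\hat x_i\leftarrow\eta_{c(i),\tau_b}(U_i)$.
4. For each site $i$ of group $q$ in the next column, let $\hat s_i\in\{0,\dots,m\}$ be nearest to $U_i/(\tau_BP_{c(i)})$. Subtract $A_{ji}P_{c(i)}\hat s_i$ from every $y_j$. Advance the front by one column.
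5. Return to line 2 until all groups are finished.

### B. Counting and Positioning Several Categories Together

Finishing one group before starting the next can waste sensors, so the fronts must be interleaved. We show that wherever the fronts stand, one of them can advance.

For each unfinished group, let
$$\phi_q(u)=\log\rho_q-\nu_q\log\max(1,u_q-u).$$
This is the logarithm of its nominal interference at abscissa $u$. Put $L=5\alpha_t\log K$. The usable depths are those at which group $q$ dominates the noise and all other unfinished groups:
$$D_q=\Big\{h\ge K^3:\ \phi_q(u_q-h)\ge L+\max\Big(0,\max_{q'\ne q}\phi_{q'}(u_q-h)\Big)\Big\}.\tag{7}$$
Since $\rho_q\le k^{\nu_q/2}$ and $L\ge2\nu_q\log K$,
$$K^3\le h\le\sqrt k/K^2\qquad\text{for all }h\in D_q.\tag{8}$$

*Lemma 5.1:* For any nonempty set of unfinished groups and any positions of their fronts, some unfinished group has $\nu_q\mu(D_q)\ge R_q+1$.

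*Proof:* Sums and maxima over $q$ range over the unfinished groups. Put $\Gamma=\max_q\log\rho_q$.

We first bound the total demand. For $b\ge2$, monotonicity gives $f_{b-1}\Delta_b\le(1+\delta)\int_{\tau_{b-2}}^{\tau_{b-1}}f$. By (1) and the bound on types,
$$\sum_bS_b\le(1+\delta)^3H(q)/k+O(\Lambda^{-2}).$$
By (5), $\sum_qH(q)\le M^*\Gamma$. Therefore
$$\sum_qR_q\le\frac{(1+\delta)^3}{1+\varepsilon/2}\,\Gamma+O(\log^2\Lambda).\tag{9}$$

We next bound the total supply. The function $\Phi=\max(0,\max_q\phi_q)$ is Lipschitz and nondecreasing, and rises from $0$ to $\Gamma$. On the set $u_q-D_q$ it equals $\phi_q$ and rises by $\nu_q\mu(D_q)$. Every point $u$ outside these sets falls under one of three cases:

- (a) $\Phi(u)<L$.
- (b) $\Phi(u)=\phi_q(u)$ and $u_q-u<K^3$ for some $q$.
- (c) $|\phi_q(u)-\phi_{q'}(u)|<L$ for two groups, one of which attains $\Phi(u)$.

In cases (a) and (b), $\Phi$ lies in $O(1)$ intervals of length $O(L)$, so it rises by $O(L)$.

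In case (c), name the pair so that $d=u_{q'}-u_q\ge0$, and put $h=u_q-u$. For $h\le1$, $\Phi$ is within $L$ of $\log\rho_q$ and again rises by $O(L)$. For $h>1$,
$$\frac{\partial(\phi_q-\phi_{q'})}{\partial\log h}=\nu_{q'}\frac{h}{h+d}-\nu_q.\tag{10}$$
We have $\nu_q>0$ and $\nu_q\ne\nu_{q'}$. So for a suitable $C$, this derivative has constant sign and modulus at least $1/C$ on each of the ranges $h\le d/C$ and $h\ge Cd$. The values $h>1$ in case (c) thus have $\mu$-measure at most $4CL+2\log C$. On them $\Phi$ changes at a bounded rate in $\log h$, so it rises by $O(L)$.

Hence $\sum_q\nu_q\mu(D_q)\ge\Gamma-O(\log\Lambda)$. Since $(1+\delta)^3<1+\varepsilon/2$ and $\Gamma\ge\log^3\Lambda$, this exceeds (9) by more than $t$. The lemma follows by pigeonhole. ■

By (10), each difference $\phi_q-\phi_{q'}$ has at most three monotone pieces. So $D_q$ is a union of $O(1)$ intervals, which can be located by bisection. The spare unit in the lemma allows an inner approximation of $D_q$, and the analysis below is unaffected by it.

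### C. Performance Analysis

*Theorem 5.2:* Assume (4) and fix $\varepsilon\in(0,1)$. Let $M\ge(1+\varepsilon)M^*$ sensors be independent and uniform on $F^+$. Given the histogram, SWEEP returns $\hat s=s$ with probability $1-N^{-\omega(1)}$ in $O(MN^{3/2})$ operations. If the histogram and $k$ are unknown, the same success probability is attained in $O(MN^{tm+3/2})$ operations.

*Proof:* We begin with three reductions.

First, by the facts on types, we may take the $x_i$ to be independent with laws $\Xi_{c(i)}$. A negligible event remains negligible after conditioning on the histogram.

Second, $J>(1+3\varepsilon/4)M^*$ is negligible. So this many sensors suffice, and we may treat those kept as a Poisson process of intensity $\lambda$, marked with their fading and noise.

Third, the order of the rounds and all bands and windows are determined by the histogram. Fix one of the at most $t\sqrt N$ rounds, and run it with the *true* values of all earlier sites subtracted. The first wrong round of SWEEP coincides with such an idealized round. It therefore suffices to show that an error in this round is negligible. No conditioning on earlier rounds is involved.

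By Chernoff's bound on a fixed tiling, outside a negligible event,
$$\text{every disc of radius }d\text{ contains at most }C(d+K)^2\text{ occupied sites.}\tag{11}$$

After stage $b$, put $e_i^{(b)}=x_i-\hat x_i$ for $i\in W_b$. Put $e_i^{(b)}=x_i$ for all other undecided sites of any group. For a block $Q$, let $|Q|$ be its area and let $\|\cdot\|_Q$ be the Euclidean norm over its sites of group $q$. We prove by induction that, outside negligible events,
$$\|e^{(b)}\|_Q^2\le(1+\delta)f_b|Q|\qquad\text{for every block }Q\text{ of }W_b.\tag{12}$$
For $b=0$ this is Chernoff's bound, because the mean is at most $f_0|Q|$ and $f_0|Q|\ge K^2\Lambda^{-4}$.

Let $b\ge1$. Condition on $x$ and the earlier stages, assume (11) and the earlier cases of (12), and write $e=e^{(b-1)}$. The bands are disjoint, so the marked process in $\Omega_b$ is independent of this conditioning. A sensor at $X$ has residual
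$$r\sim\mathcal{CN}(0,v(X)),\qquad v(X)=1+\sum_ig_i(X)e_i^2.$$

**Step 1: the interference.** Call a point *exposed* if it is within distance $1/K$ of an occupied site. We claim that every unexposed $X\in\Omega_b$, at depth $h$, satisfies
$$v(X)\le(1+\delta+o(1))f_{b-1}I(h).\tag{13}$$

Since $h\ge K^3$, the gains of group $q$ vary by a factor $1+O(K^{-2})$ within a block. By (12), the blocks of $W_{b-1}$ contribute at most $(1+\delta+o(1))f_{b-1}I(h)$. The other blocks exist only if $b\ge2$, and lie at least $a_{b-1}/(2K)\ge Kh/2$ beyond the front. By (11), they contribute at most $CI(Kh/2)=O(\Lambda^{-5})I(h)$.

Now take another unfinished group $q'$. Let $u$ be the abscissa of $X$, and put $h'=\max(1,u_{q'}-u)$. All undecided occupied sites of $q'$ are at distance at least $h'/K$ from $X$. By (11), a disc of radius $d\ge1/K$ contains at most $CK^4d^2$ of them. Summing over dyadic annuli bounds their contribution by
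$$CK^4\rho_{q'}(h'/K)^{-\nu_{q'}}=CK^{2\alpha_{q'}+2}e^{\phi_{q'}(u)}.$$
By (7), this and the unit noise are both $O(I(h)/K)$. As $f_{b-1}\ge\Lambda^{-4}$, (13) follows.

**Step 2: the weights.** For $i\in W_b$, put $\psi_i(X)=g_i(X)/(S_bI(h))$. We claim that
$$\sup_{\Omega_b}\psi_i\le K^{-5},\qquad\lambda\int_{\Omega_b}\psi_i=1+O(1/K),\qquad\lambda\int_{\Omega_b\cap\,\mathrm{exposed}}\psi_i=O(1/K).\tag{14}$$

The first bound follows from $\psi_i\le C/(S_bh^2)\le C\Lambda^6K^{-6}$.

For the second, the site lies at most $h/K$ beyond the front. By (8), the line of depth $h$ meets $F^+$ and extends in it at least $\sqrt k/\Lambda\ge Kh$ above and below the site. This is where the rim is used. By (6), the integral of $g_i$ over this segment is $(1+O(1/K))\nu I(h)/h$. Now use $\lambda\nu\mu(D^b)=S_b$.

For the third, tile the plane by squares of side $K$. By (11), the exposed fraction of each square is $O(K^{-2})$. On a square meeting $\Omega_b$, the function $\psi_i$ varies by a bounded factor and all depths lie in $[1,\sqrt k]$. By (6), the quantity in question is at most
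$$CK^{-2}\frac{\lambda}{S_b}\int_1^{\sqrt k}\frac{dh}h=O(\Lambda^8K^{-2})=O(1/K).$$

**Step 3: a scalar Gaussian channel.** Write $v_j=v(X_j)$. For the analysis only, draw independent $r_j'\sim\mathcal{CN}(0,v_j)$ and put
$$\tilde A_{ji}=A_{ji}-\frac{g_i(X_j)e_i}{v_j}(r_j-r_j').$$
Given the positions, these variables and the residuals are jointly circular Gaussian. Since $\mathbb E[A_{ji}\overline{r_j}]=g_i(X_j)e_i$, direct computation gives
$$\mathbb E[\tilde A_{ji}\overline{r_j}]=0,\qquad\mathbb E[\tilde A_{ji}\overline{\tilde A_{ji'}}]=g_i(X_j)\mathbf 1\{i=i'\}.$$
So, given the positions and residuals, the $\tilde A_{ji}$ are independent $\mathcal{CN}(0,g_i(X_j))$ variables. Substituting into $T_i$ and including the added noise, we obtain
$$T_i=\hat x_i+e_i\Sigma_i+\sqrt{\max(V_i,\Delta_b^{-1})}\;Z_i^{(b)},$$
where
$$\Sigma_i=\sum_j\psi_i(X_j)\,\chi_j\,\frac{\operatorname{Re}\big(\overline{(r_j-r_j')}\,r_j\big)}{v_j}.$$
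The $Z_i^{(b)}$, $i\in W_b$, are independent standard normals, independent of $x$ and of the earlier stages. This representation holds whether or not (11) and (12) do.

The terms containing $r_j'$ have mean zero, and $\mathbb E[\chi_j|r_j|^2/v_j\mid X_j]$ lies in $[0,1]$. At unexposed points it equals $1-O(1/K)$. Indeed, $|r_j|^2/v_j$ is a standard exponential variable, and by (13) it is truncated at a level of at least $\Lambda/C$. Hence (14) gives $\mathbb E\Sigma_i=1+O(1/K)$.

Similarly,
$$2S_bV_i=\sum_j\psi_i(X_j)\,\frac{\chi_j|r_j|^2}{I(h_j)},$$
and the last factor is at most $\Lambda$. By (13) and (14), this sum has mean at most $(1+\delta+o(1))f_{b-1}+O(\Lambda/K)$.

Apply Lemma 3.1 to both sums with $\kappa=K^{-5}$ and $w=2\Lambda$. Outside a negligible event, they are within $1/K$ of their means for all $i\in W_b$. The definition of $S_b$ then gives $V_i\le\Delta_b^{-1}$, and so
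$$T_i=x_i+\Delta_b^{-1/2}Z_i^{(b)}+O\big(|e_i^{(b-1)}|/K\big).\tag{15}$$

**Step 4: closing the induction.** For $i\in W_b$, define
$$U_i^*=\tau_bx_i+\sum_{l\le b}\sqrt{\Delta_l}\,Z_i^{(l)},\qquad\xi_i=x_i-\eta_{c(i),\tau_b}(U_i^*).$$
Without any conditioning, the $\xi_i$ are independent and bounded, and $\mathbb E\xi_i^2=\mathrm{mmse}_{c(i)}(\tau_b)$. A block contains at most $|Q|/p$ cells. By Chernoff's bound, outside a negligible event, $\|\xi\|_Q^2\le(1+\delta/2)f_b|Q|$ for every block of $W_b$.

The Lipschitz property of $\eta$, together with (15) and the earlier cases of (12), gives
$$\|e^{(b)}-\xi\|_Q\le\frac CK\sum_{l\le b}\Delta_l\|e^{(l-1)}\|_Q\le\frac{C\Lambda^2}K\sqrt{|Q|}=o\big(\sqrt{f_b|Q|}\big).$$
This proves (12). All constants are uniform in $b$.

**Step 5: rounding and cost.** By (15), each $i\in W_B$ has
$$U_i/\tau_B=x_i+\tau_B^{-1/2}Z+O(1/K),$$
with $Z$ standard normal. Since $\tau_B\ge\Lambda^2$, a rounding error is negligible. In a round, each sensor takes part in at most one stage and costs $O(N)$ operations. The total is $O(MN^{3/2})$.

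**Step 6: unknown histogram.** Set aside $M'=\lfloor\varepsilon M/8\rfloor$ sensors, which leaves at least $(1+3\varepsilon/4)M^*$. On the remaining sensors, run SWEEP for each of the at most $(N+1)^{tm}$ histograms satisfying (4). Return the candidate with the smallest residual norm on the sensors set aside.

Let $A'$ be their matrix, and condition on $x$ and the candidates. A wrong candidate $x'$ does at least as well as $x$ with probability at most
$$\mathbb Ee^{-\|A'(x-x')\|^2/4}=\Big(\mathbb E_X\frac1{1+\frac14\sum_ig_i(X)(x_i-x_i')^2}\Big)^{M'}.$$
Choose a site at which $x$ and $x'$ differ. With probability at least $\Lambda^4/(2k)$, the point $X$ is within distance $\Lambda^2$ of it. The denominator is then at least $2$, by (4). The bound is thus at most $\exp(-M'\Lambda^4/(4k))\le e^{-\Lambda^3/C}$. A union bound over the candidates completes the proof. ■

## VI. An Example and Deployments without a Rim

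### A. An Example

Take the four categories used in [1], with $(P_c,\alpha_c)=(1,2),(0.5,2),(1.5,3),(1,3)$. Let each occupy $k/4$ sites, where $k\sim N^\theta$ and $1/2<\theta<1$. Let $\sigma^2=k/N^2$, so that $\rho_1=\rho_2=k$ and $\rho_3=\rho_4=k^2/N$. Then
$$M^*\sim(1-\theta)\max\Big\{\frac1\theta,\ \frac1{4\theta-2}\Big\}\,k.$$
For $\theta<2/3$, the two fast-decaying categories alone determine the cost. For $\theta=3/4$, the threshold is $k/3$. Efficient exact recovery then needs fewer real equations than there are occupied sites.

### B. Sensors inside the Field Only

Without a rim, decoding can start from a gap that occurs by chance among the targets. Such a gap is small, so fewer distance scales are available.

*Theorem 6.1:* Assume (4) and $t=1$. There is a constant $C_0$ such that, with $M\ge C_0k\log N/\log\log k$ sensors independent and uniform on $F$, a polynomial-time algorithm recovers $s$ with probability $1-o(1)$ without knowing $k$.

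*Proof:* We again use the independent model. Let $O$ be a cell center in the concentric square of side $\sqrt k/2$. Put
$$d_i=|\ell_i-O|,\qquad d_0=\tfrac14\sqrt{\log k},\qquad\beta_i=\tfrac12\min(d_i,\Lambda^2).$$
Declare the cells with $d_i\le d_0$ empty, and visit the others in increasing order of $d_i$.

Set aside half of the sensors. For cell $i$, use the remaining sensors in the sector with apex $\ell_i$, axis toward $O$ and half-angle $1/6$, at distances $h_j\in[\sqrt{\beta_i},\beta_i]$ from the apex. This sector lies in $F$ by convexity, because $F$ contains the disc of radius $\sqrt k/4$ about $O$. Choose the count $a\in\{0,\dots,m\}$ minimizing $\sum_jh_j^\nu|y_j-aP_1A_{ji}|^2$, and subtract it from $y$. This is the GMP step in a weighted norm.

Call $O$ *good* if two conditions hold:

- (i) No target lies within distance $d_0$ of $O$.
- (ii) For every visited $i$ and every $d\ge\sqrt{\beta_i}$, at most $Cd^2$ occupied cells lie within distance $d$ of $\ell_i$.

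We first show that a good center exists. Outside a negligible event, Chernoff's bound gives (ii) for all $d\ge\Lambda/2$ and all $O$. In the remaining cases $d_i\le2d^2$. It then suffices to check, for each power of two $d\in[\sqrt{d_0/2},\Lambda]$, the squares of a fixed tiling of side $d$ that come within $3d^2$ of $O$. There are at most $Cd^2$ such squares, and each has more than $4d^2$ occupied cells with probability at most $e^{-2d^2/3}$. The total failure probability is $o(1)$, also conditionally on (i), which only removes targets.

Condition (i) has probability at least $e^{-2\pi(d_0+1)^2}\ge k^{-1/2}$. These local events are independent for centers at distance $10\Lambda^2$ or more from each other, and there are at least $k/(C\Lambda^4)$ such centers. So the absence of a good center is negligible.

Now fix $x$ and a good center, and consider cell $i$ with the true earlier values subtracted. A point of the sector at distance $h$ from the apex is within $d_i-h/2$ of $O$. Its distance to any unvisited cell $i'$ is therefore at least $h/2$, and hence at least $\max(h,|\ell_i-\ell_{i'}|)/3$. By (ii) and (4), interference and noise there have total variance at most $C\rho_1h^{-\nu}$.

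Put $E_i=\sum_jh_j^\nu|A_{ji}|^2/\rho_1$. Given the positions and column $i$, an error requires a centered normal of variance at most $CE_i$ to reach $P_1E_i/2$ in modulus. This has probability at most $2e^{-E_i/C}$. Each term of $E_i$ is exponential with mean $h_j^{-2}$. Averaging over the column and the positions bounds the error probability by
$$2\exp\Big(-\frac M{Ck}\int_{\sqrt{\beta_i}}^{\beta_i}\frac{dh}h\Big)\le2\exp\Big(-\frac{M\log\log k}{5Ck}\Big).$$
For large $C_0$ this is at most $N^{-m-3}$. After summing over the cells and conditioning on the histogram, the failure probability is still $o(1)$.

Finally, try every value of $k$ and every center. Select among the outputs with the sensors set aside, as in Step 6 of Theorem 5.2. ■

## VII. Conclusion

For random targets under path loss and known Rayleigh fading, in the range (4), the number of sensors needed for exact counting, localization and classification is asymptotically $M^*$. A polynomial-time greedy algorithm attains this number from a uniform deployment that includes a thin rim. The uneven gains caused by path loss give the algorithm the structure that spatial coupling otherwise has to build by design.

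The results are asymptotic. The constants in SWEEP were chosen for the proof, and we make no claim about small networks. We do not know whether $M^*$ can be reached efficiently by uniform sensors without a rim, or at SNR above $k^{\alpha_1-1}$.
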